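# The Computational Price of Substructure Credit in Prepend/Append GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum entropy GFlowNet that builds strings of length $n$ by prepending and appending sends about a $1/n$ share of its flow through a short, uniformly placed motif. Shen et al. (2023) proposed guided training to raise this share, the motif's *credit*, to 1 in a tabular model. We determine how much credit, net of sampling error, can be guaranteed when the policy is a small circuit.

If a polynomial-size policy matches the maximum entropy flow within total variation $n^{-\beta}$, where $\beta>1$, then another attains net credit $(1-o(1))\sqrt{2(\beta-1)\ln n/n}$. If one-way functions exist, this is optimal in the worst case over rewards, including the constant, whatever the guide or training objective. The assumption is necessary. For constant-depth policies, the same ceiling holds unconditionally.

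When the maximum entropy flow has fully polynomial approximations, net credit about $c$ is attainable at size $\mathrm{poly}(n)e^{O(c^2n)}$. If exponentially hard one-way functions exist, it can require size $e^{\Omega(c^2n)}$.

## 1 Introduction

A GFlowNet builds an object $x$ step by step, aiming to sample it in proportion to a reward $R(x)$ (Bengio et al., 2021; 2023). When objects can be built in many orders, many flows give the same distribution, and a learning algorithm must choose among them.

Shen et al. (2023) argue that a good flow should pass through the substructures responsible for high reward. They study strings that contain a motif $s^*$ of length $k$ at a uniformly random position. The maximum entropy (MaxEnt) flow gives $s^*$ a share $1/(n-k+1)$ of the total. In their two-string tabular analysis, guided trajectory balance gives it everything. Chen & Mauch (2024) use the same calculation to analyze a learned reward. Other work learns the backward policy (Gritsaev et al., 2025), and experiments with checksum rewards show that generation order affects convergence (Gritsaev et al., 2026).

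A table can store any flow, but a practical forward policy must compute it. We therefore ask: if a small policy can represent the MaxEnt flow, how much more credit can a small policy give to the motif?

Assuming one-way functions, and given a sufficiently accurate MaxEnt policy, the worst-case answer is of order $\sqrt{\log n/n}$. This much can always be gained by reweighting the MaxEnt policy (§3). On the rewards that we construct, each further unit of credit costs a unit of sampling error (§4). The obstruction concerns representation, so it persists with unlimited data and a known motif.

Earlier expressivity limits for GFlowNets include results for graph networks and linear policies (Silva et al., 2025; da Silva et al., 2026). It is also known that a generation order can force a model to solve a hard problem (Lin et al., 2021; Papadopoulos et al., 2024; Kim et al., 2025). Closest to our model, Arnon et al. (2026) study which distributions can be generated without private state, in fixed orders or by insertion. We borrow from this literature the device of making a model write a function's output before its input.

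Our examples must meet further demands. They have to remain easy under the random MaxEnt order while defeating every adaptive order that begins with the motif. To our knowledge, neither the resulting ceiling on credit nor the matching guarantee was known.

## 2 Preliminaries

**Prepend/append MDP.** States are strings of length at most $n$ over a fixed alphabet $\mathcal A$. The first action writes a letter, and each later action prepends or appends one. Prepending and appending are distinct edges even when they give the same string. Thus $2^{n-1}$ trajectories $\tau$ end at each $x\in\mathcal A^n$. The target is $p^*(x)=R(x)/Z$, where $Z=\sum_xR(x)$.

**Definition 2.1 (Motif reward).** Let $s^*$ have length $1\le k\le n/2$, and put $m=n-k$. A *motif reward* has two properties. Every string with positive reward contains $s^*$ exactly once. Under $p^*$, the *offset* $a(x)$, meaning the number of letters before $s^*$, is uniform on $\{0,\dots,m\}$.

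**Policies.** A *policy* $\pi$ is a Boolean circuit that maps the current state to one nonnegative integer weight per action. An action is drawn in proportion to these weights, or uniformly if they all vanish. This covers both the SA and SSR parametrizations of Shen et al. at finite precision.

Circuits have NOT gates and unbounded fan-in AND and OR gates. Size counts wires and is taken to be at least $n$. Asymptotic statements concern nonuniform families indexed by $n$.

**Credit and error.** Let $P_\pi$ and $p_\pi$ be the trajectory and terminal distributions of $\pi$. Define
$$
\kappa(\pi)=P_\pi(s^*\in\tau),\qquad \mathrm{err}(\pi)=\mathrm{TV}(p_\pi,p^*),\qquad \nu(\pi)=\kappa(\pi)-\mathrm{err}(\pi).
$$
The *credit* $\kappa$ is the normalized state flow at $s^*$. A policy that ignores the target can trivially have credit 1, so we study the *net credit* $\nu$.

With unrestricted forward probabilities, $\nu=1$ is always attainable. It suffices to use a backward policy that deletes the motif's letters last.

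**Maximum entropy baselines.** The uniform backward policy gives the MaxEnt trajectory distribution $\mu(\tau)=2^{-(n-1)}p^*(x)$. The *window* $(i,j)$ of $x$ is what remains after deleting $i$ letters on the left and $j$ on the right, where $i+j<n$. The uniform backward policy visits it with probability
$$
b(i,j)=\binom{i+j}{i}2^{-(i+j)}.
$$
The MaxEnt credit is therefore $\frac1{m+1}\sum_a b(a,m-a)=\frac1{m+1}$, as computed by Shen et al.

A *$\delta$-baseline* is a policy with $\mathrm{TV}(P_\pi,\mu)\le\delta$. A family of rewards is *MaxEnt-easy* if it has $\delta$-baselines of size $\mathrm{poly}(n,1/\delta)$ for all $\delta\in(0,1)$.

**One-way functions.** Let $f:\{0,1\}^\ell\to\{0,1\}^\ell$ be computable by polynomial-size circuits. It is *one-way* if every polynomial-size circuit family finds a preimage of $f(w)$, for uniform $w$, with probability $\ell^{-\omega(1)}$. It is *exponentially hard* if, for some $\alpha>0$ and all large $\ell$, circuits of size $2^{\alpha\ell}$ succeed with probability at most $2^{-\alpha\ell}$.

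## 3 Gaining Credit from a Baseline

The MaxEnt flow tends to start near the middle of a string. If the motif is near the middle, a baseline occasionally builds it first, and we can amplify those trajectories. We state our results here and in §4, and prove them in the appendix.

**Theorem 3.1 (Reweighting a baseline).** Suppose a motif reward has a $\delta$-baseline of size $S_0$. Let $c,\eta\in(0,1]$, put
$$
M=\sqrt{2m}\,\exp\!\big(m(c^2/2+c^4/4)\big),
$$
and assume $M\delta\le1/2$. Then some policy $\pi$ of size $\mathrm{poly}(n,S_0,M,1/\eta)$ satisfies
$$
\kappa(\pi)\ge c-\frac2m-M\delta-\eta,\qquad \mathrm{err}(\pi)\le M\delta+\eta .
$$

**Corollary 3.2 (Guaranteed credit).** Consider any family of motif rewards.

(a) If it has polynomial-size $n^{-\beta}$-baselines for a fixed $\beta>1$, then it has polynomial-size policies with
$$
\nu\ge(1-o(1))\sqrt{\frac{2(\beta-1)\ln n}{n}} .
$$

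(b) If it is MaxEnt-easy, then for every $c\in(0,1]$ it has a policy of size $\mathrm{poly}(n)e^{O(c^2n)}$ with $\nu\ge c-3/m$.

*Proof.* For (a), take $c=\sqrt{2(\beta-1)\ln n/m}$ and $\eta=1/n$. Then $M\delta=O(n^{-1/2})=o(c)$. For (b), take $\eta=1/(4m)$ and $\delta=\eta/M$. ∎

**Remark 1.** *An accurate, small MaxEnt policy can always be converted into a small policy that gives the motif at least $\sqrt n$ times as much credit.*

## 4 Limits of Substructure Guidance

We now surround the motif with a region that is easy to enter from either side and hard to leave from within.

**Locked rewards.** The alphabet has five letters: plain bits $0,1$, marked bits $\bar0,\bar1$, and $\star$. The motif is $s^*=\star^k$. A *lock* is a map $\Gamma:\{0,1\}^\ell\to\{0,1\}^q$ from a *key* $w$ to a *body* $y=\Gamma(w)$. Its length is $\lambda=\ell+q$.

**Definition 4.1 (Locked reward).** Leave each offset $a$ *open*, or assign it a lock with $\lambda\le\min(a,m-a)$. Let $R=p^*$ be the following distribution. Draw $a$ uniformly. If $a$ is open, put $\star^k$ at offset $a$ and fill the other positions with uniform plain bits. If $a$ is locked, draw a uniform key $w$ and output
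$$
x_L\ \ \mathrm{rev}(w)\ \ \underbrace{\mathrm{rev}(\bar y)\ \ \star^k\ \ \bar y}_{\text{core}}\ \ w\ \ x_R .
$$
Here $\bar y$ is $\Gamma(w)$ written in marked bits, and $\mathrm{rev}$ reverses a string. The strings $x_L,x_R$ consist of $a-\lambda$ and $m-a-\lambda$ independent uniform plain bits.

Offset 0 is always open, so $\star^k0^m$ and $\star^k1^m$ are rewarded. Hence $s^*$ is the longest substring common to all rewarded strings, in keeping with Shen et al.'s definition of an important substructure. All our locks are computable in polynomial size. The resulting rewards can be evaluated exactly, and sampled exactly from left to right, in polynomial size (Property 3).

**The square-root barrier.** A policy arriving from outside writes a key, computes the core, and copies the key. A policy starting at the motif must finish a body before it can record the key.

**Theorem 4.2 (Ceiling on net credit).** Fix $\beta,\gamma>0$ and let $k=n^{o(1)}$.

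(a) If one-way functions exist, there is a family of locked rewards with polynomial-size $n^{-\beta}$-baselines on which every polynomial-size family of policies satisfies, for all large $n$,
$$
\nu\le
\begin{cases}
\sqrt{2(\beta-1+\gamma)\ln n/n},&\beta\ge1,\\[2pt]
n^{\gamma-1},&\beta<1.
\end{cases}\tag{1}
$$

(b) Unconditionally, there is a family of locked rewards with constant-depth, polynomial-size $n^{-\beta}$-baselines on which (1) holds, for all large $n$, for every constant-depth, polynomial-size family of policies. Given the offset, its bits are uniform subject to parity checks on at most three bits each.

Since $\gamma$ is arbitrary, part (a) matches Corollary 3.2(a), including the constant. It also locates a threshold at baseline error $1/n$. For $\beta<1$, no polynomial improvement on the MaxEnt share can be guaranteed.

In part (b), the competing policy may have any constant depth and any polynomial size. This class includes constant-depth transformers with constant-precision arithmetic (Li et al., 2024).

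**Remark 2.** *On these rewards, a policy in the stated class can follow the MaxEnt flow with sampling error at most $n^{-\beta}$. Any policy in that class with credit $1-o(1)$ has sampling error $1-o(1)$.*

**Larger policies.** By lengthening the keys with distance from the center, we obtain a single reward family that constrains policies of every size.

**Theorem 4.3 (Exponential price of credit).** Suppose exponentially hard one-way functions exist, and let $k\le\sqrt m$. There are a MaxEnt-easy family of locked rewards and a constant $C$ such that, for all large $n$, every policy of size $S$ satisfies
$$
\nu\le C\sqrt{\frac{\ln S}{n}} .
$$

Net credit $c$ thus requires size $e^{\Omega(c^2n)}$, matching the order of the exponent in Corollary 3.2(b).

**The assumption is necessary.** The next result shows that the conclusion of Theorem 4.2(a) is equivalent to the existence of one-way functions.

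**Proposition 4.4 (Nearly full credit without one-way functions).** Suppose one-way functions do not exist. Every family of motif rewards with polynomial-size $n^{-\beta}$-baselines, for a fixed $\beta>0$, has polynomial-size policies with $\nu\ge1-O(n^{-\beta})$ for infinitely many $n$.

## 5 Discussion

In a tabular model, credit can be moved freely from $1/n$ to 1. For polynomial-size policies with an accurate baseline, and assuming one-way functions, the guaranteed improvement stops near $1/\sqrt n$. A substructure can therefore be necessary for reward and still be a poor place to begin generation.

Our lower bounds are asymptotic and use constructed rewards. They do not contradict the gains that Shen et al. observed on short biochemical strings. They also rely on the policy being Markovian: a sampler with private memory could draw $x$ in advance and then write its motif first.

The policy of Theorem 3.1 need not have constant depth, so for that class we prove only the ceiling. The best constant in the exponent of Theorem 4.3 remains open.

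## A Appendix: Proofs

### A.1 Properties

Write $F(s)=\mu(s\in\tau)$ for the normalized MaxEnt state flow.

**Property 1 (State flows and tails).** For nonempty $s$,
$$
F(s)=\frac1{m+1}\sum_{a=0}^m\ \sum_{i+j=n-|s|}b(i,j)\,\Pr[\text{window }(i,j)\text{ equals }s\mid a].\tag{2}
$$
Moreover, $b(i,j)\le e^{-(i-j)^2/(2n)}$. On any diagonal $i+j=N<n$, the windows with $|i-j|\ge D$ have total weight at most $2e^{-D^2/(2n)}$.

*Proof.* Under $\mu$, the deletion directions are fair coin flips independent of $x$. This gives (2), and Hoeffding's inequality gives the bounds. ∎

**Property 2 (Dropping terms).** Obtain $\tilde F$ by omitting a set $\mathcal B$ of triples $(a,i,j)$ from (2). The policy that weights each action by $\tilde F$ of the resulting state is a $\delta$-baseline, with
$$
\delta=\frac1{m+1}\sum_{(a,i,j)\in\mathcal B}b(i,j).
$$

*Proof.* An edge from $s$ to $s'$ has MaxEnt flow $\omega F(s')$, where $\omega=1$ if $s$ is empty and $\omega=1/2$ otherwise. These flows sum to $F(s)$. Since $0\le\tilde F\le F$, the new policy takes this edge with probability at least $\omega\tilde F(s')/F(s)$. Whenever $\mu(\tau)>0$, therefore,
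$$
P_\pi(\tau)\ge\mu(\tau)\prod_{t=1}^n\frac{\tilde F(s_t)}{F(s_t)}
\ge\mu(\tau)\Big(1-\sum_{t=1}^n\Big(1-\frac{\tilde F(s_t)}{F(s_t)}\Big)\Big).
$$
It follows that $\mathrm{TV}(P_\pi,\mu)=\sum_\tau(\mu(\tau)-P_\pi(\tau))_+\le\sum_{s\ne\emptyset}(F(s)-\tilde F(s))=\delta$. ∎

For a locked offset, call a window *hard* if it meets the core but contains neither copy of the key in full. Open offsets have no hard windows.

**Property 3 (Hard windows are localized).** Consider a locked reward whose locks are computable in polynomial size.

(i) Every term of (2) whose window is not hard is computable in polynomial size. Any other term is computable in size $2^\ell\,\mathrm{poly}(n)$.

(ii) A window is hard for a locked offset $a$ exactly when both $i-a$ and $j-(m-a)$ lie strictly between $-\lambda$ and $k+q$. With $r=k+2\lambda$, this pair of shifts takes at most $r^2$ values, and every hard window satisfies
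$$
|i-j|\ge|2a-m|-r.
$$

*Proof.* (i) For an open offset, the window probability is immediate. For a locked offset, a window that misses the core lies on one side of it and consists of independent uniform plain bits.

If the window contains a whole key, read the key from $s$ and check the determined letters and the letter types. The probability is zero if a check fails. Otherwise it is $2^{-\ell-t}$, where $t$ counts the window's positions in $x_L$ and $x_R$. For a hard window, sum over all keys. Every term becomes an integer after multiplication by $(m+1)4^n$.

(ii) The window occupies positions $i+1,\dots,n-j$, and the core occupies $a-q+1,\dots,a+k+q$. They meet exactly when $i-a<k+q$ and $j-(m-a)<k+q$. In that case, the window contains the left key exactly when $i\le a-\lambda$, and the right key exactly when $j\le m-a-\lambda$. ∎

In particular, a window with $i=0$ is never hard. All prefix probabilities, including $R(x)$ itself, are thus computable exactly in polynomial size.

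**Property 4 (Markovian version of a flow; cf. Bengio et al., 2023).** For any trajectory distribution $Q$, the transition rule $\bar\pi(e\mid s)=Q(e\in\tau)/Q(s\in\tau)$ visits each state with the same probability as $Q$. For any policy $\pi$,
$$
\mathrm{TV}(P_\pi,P_{\bar\pi})\le\sum_{s\text{ nonterminal}}Q(s\in\tau)\,\mathrm{TV}\big(\pi(\cdot\mid s),\bar\pi(\cdot\mid s)\big).\tag{3}
$$

*Proof.* Induct on string length. Equal state probabilities at one level give equal outgoing edge probabilities, and hence equal state probabilities at the next level. For (3), couple the two processes until their first disagreement. ∎

### A.2 Reweighted GFlowNets

**Proof of Theorem 3.1.** Let $I=\{a:|2a-m|\le cm\}$. Then $|I|\ge cm-1$, so $|I|/(m+1)\ge c-2/m$.

We use the bound $\binom ma\ge2^{mH_2(a/m)}/\sqrt{2m}$, where $H_2$ is binary entropy (MacWilliams & Sloane, 1977, Ch. 10). For $t=|2a-m|/m$,
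$$
(1-H_2(a/m))\ln2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{t^2}2+\frac{t^4}4 .
$$
Thus $b(a,m-a)\ge1/M$ for every $a\in I$.

*Reweighting.* If $\tau$ ends at a string containing $s^*$ exactly once, at an offset $a\in I$, put
$$
h(\tau)=\frac{\mathbf 1\{s^*\in\tau\}}{b(a,m-a)}.
$$
Otherwise put $h(\tau)=1$. Then $0\le h\le M$, and $\mathbb E_\mu[h\mid x]=1$ for each rewarded $x$. So $h\mu$ is a probability distribution with terminal law $p^*$ and credit at least $c-2/m$.

Let $P$ be the baseline's trajectory distribution. Put $Z_h=\mathbb E_Ph\ge1-M\delta\ge1/2$ and $Q=hP/Z_h$. If $Z_h\ge1$, then $(Q-h\mu)_+\le h(P-\mu)_+$. If $Z_h\le1$, then $(h\mu-Q)_+\le h(\mu-P)_+$. In both cases $\mathrm{TV}(Q,h\mu)\le M\delta$.

By Property 4, the Markovian version $\bar\pi$ of $Q$ has credit at least $c-2/m-M\delta$ and error at most $M\delta$.

*Implementation.* For a state with $P(s\in\tau)>0$ and an outgoing edge $e$, let
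$$
W(s,e)=\mathbb E_P[h(\tau)\mathbf 1\{e\in\tau\}\mid s\in\tau],\qquad W(s)=\sum_eW(s,e).
$$
Then $\bar\pi(e\mid s)=W(s,e)/W(s)$ and $Q(s\in\tau)=P(s\in\tau)W(s)/Z_h$.

We can sample from $P(\cdot\mid s\in\tau)$ efficiently. The future is a run of the baseline from $s$. For the past, note that the ancestors of $s$ are its $O(n^2)$ substrings. Dynamic programming computes their visiting probabilities exactly, using rationals of polynomial length. Bayes' rule then gives the backward transitions. Fair bits simulate all these transitions with exponentially small error.

Set $\zeta=\eta/(4|\mathcal A|n)$. There are $2^{O(n)}$ edges. By Hoeffding's inequality and a union bound, rounded averages of $O(nM^2/\zeta^2)$ samples estimate all the $W(s,e)$ within $\zeta$ with positive probability. Fix random bits for which this holds, following Adleman (1978), and use the scaled estimates as weights. This defines a policy $\pi$ of the required size.

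Where $W(s)>0$, its action distribution is within total variation $2|\mathcal A|\zeta/W(s)$ of $\bar\pi(\cdot\mid s)$. By (3),
$$
\mathrm{TV}(P_\pi,P_{\bar\pi})\le\frac{2|\mathcal A|\zeta}{Z_h}\sum_{s\text{ nonterminal}}P(s\in\tau)\le4|\mathcal A|n\zeta=\eta.\qquad∎
$$

### A.3 Sealed offsets

A competing policy chooses its own distribution of bodies, and might favor those that it can complete. The next lemma charges this behavior to sampling error.

Fix a locked offset. For $0\le u,v\le\lambda$, let $\sigma_{u,v}(w)$ be the motif together with the $u$ letters before it and the $v$ letters after it, when the key is $w$. A trajectory through $s^*$ to such a string starts at $(u,v)=(0,0)$ and increases one coordinate at each step.

A *test* at $(u,v)$ is a set of paths from states of length $k+u+v$ to terminal states. Write $g(s)$ for the probability that $\pi$, started at $s$, *passes* the test by following one of these paths.

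**Definition A.1 (Sealed offset).** A locked offset $a$ is *sealed* against $\pi$ if there are tests, at most one for each $(u,v)$, with these properties:

1. Every trajectory through $s^*$ to a rewarded string with offset $a$ and key $w$ visits $\sigma_{u,v}(w)$ and passes the test at $(u,v)$, for at least one of the tests.
2. Every test has $\mathbb E_w\,g(\sigma_{u,v}(w))\le n^{-8}$, where $w$ is uniform.

**Lemma A.2 (Sealed offsets yield almost no net credit).** If all offsets in $\mathcal L$ are sealed against $\pi$, then
$$
\nu(\pi)\le1-\frac{|\mathcal L|}{m+1}+\frac2n .
$$

*Proof.* Let $\mathcal G$ be the set of rewarded strings whose offset is in $\mathcal L$ and whose key satisfies $g(\sigma_{u,v}(w))\le n^{-4}$ for every test of that offset. Each offset has at most $n^2$ tests. By Markov's inequality,
$$
p^*(\mathcal G^c)\le1-\frac{|\mathcal L|}{m+1}+n^{-2}.
$$

Fix one test. By the Markov property, the probability that $\pi$ reaches a state of length $k+u+v$ with $g\le n^{-4}$ and then passes the test is at most $n^{-4}$. There are at most $n^3$ tests in all, and every trajectory through $s^*$ into $\mathcal G$ does this for one of them. Hence
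$$
\kappa(\pi)\le p_\pi(\mathcal G^c)+n^{-1}\le p^*(\mathcal G^c)+\mathrm{err}(\pi)+n^{-1}.\qquad∎
$$

**Lemma A.3 (One-way locks).** There is an absolute constant $C_1$ such that the following holds for large $n$. Suppose no circuit of size $S^{C_1}$ inverts $f:\{0,1\}^\ell\to\{0,1\}^\ell$ with probability greater than $n^{-9}$. Then every offset with lock $\Gamma=f$ is sealed against every policy of size $S$.

*Proof.* Put a test at each $(u,v)$ with $\max(u,v)=\ell$. A path passes if it ends at a rewarded string with the given offset. Condition 1 is immediate.

The state $\sigma_{u,v}(w)$ is computable from $y=f(w)$, and it contains the motif and a whole copy of $\bar y$. Any passing continuation therefore ends at a string whose key is a preimage of $y$.

A circuit of size $\mathrm{poly}(n,S)\le S^{C_1}$ can form this state, simulate the policy with error at most $2^{-n}$, and read off the key. Its random bits can be fixed without lowering its success probability. The average pass probability is thus at most $n^{-9}+2^{-n}\le n^{-8}$. ∎

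### A.4 Constant-depth GFlowNets

The preceding reduction does not preserve depth, since it runs the policy for many steps. The policy can also use its choices between prepending and appending as a small memory. We handle both issues by requiring many hard bits and isolating a short stretch of the trajectory.

**The parity lock.** For large $\ell$, choose $G\in\mathbb F_2^{\ell\times\ell}$ such that
$$
z(w)=(w,Gw)\in\{0,1\}^{2\ell}
$$
has $\lfloor\ell/10\rfloor$-wise independent uniform coordinates. Such a matrix exists by the Gilbert–Varshamov argument. For random $G$, a given nonzero linear form in $z$ vanishes identically with probability at most $2^{-\ell}$. There are at most $2^{2\ell H_2(1/20)}<2^{0.6\ell}$ forms of weight at most $\ell/10$, so for some $G$ none of them vanishes identically.

The body $\Gamma(w)$ consists of $z(w)$, followed by the partial sums
$$
t_{ij}=\bigoplus_{j'\ge j}G_{ij'}w_{j'}\qquad(1\le i,j\le\ell)
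$$
in lexicographic order. Thus $\lambda=\ell^2+3\ell$.

With $t_{i,\ell+1}=0$, we have $t_{ij}=t_{i,j+1}\oplus G_{ij}w_j$ and $(Gw)_i=t_{i1}$. So each body bit is the XOR of at most two bits farther from the motif. These relations and the equalities between mirrored bits describe the lock completely. The partial sums act as a scratchpad, as in chain-of-thought constructions (Li et al., 2024), but they precede $z(w)$ only for a policy arriving from outside.

**Lemma A.4 (The baseline has constant depth).** Suppose all locked offsets use the same parity lock, and $\tilde F$ omits all hard windows. Then $\tilde F$ is computable in constant depth and polynomial size.

*Proof.* The *pattern* of a string records which letters are plain, marked, or $\star$. At most $n^3$ patterns occur among the windows in (2).

If the pattern has no marked letter, its retained terms come from open offsets or from windows that miss the core. Then $\tilde F(s)$ depends only on the pattern.

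If the pattern has a marked letter, each retained window contains a whole key, and hence a boundary between plain and marked letters. This boundary fixes the position of $s$ relative to the motif. The string is consistent with the lock exactly when all defining relations contained in the window hold. Indeed, these determine the bits successively inward from the key, and then by reflection. So $\tilde F(s)$ is a constant depending on the pattern, multiplied by a conjunction of checks on at most three bits.

Hardwire the constants and test all patterns in parallel. ∎

We use two known facts. First, $O(\log n)$ integers of polynomial length can be added in constant depth and polynomial size (Vollmer, 1999). Second, by Braverman (2010), a circuit of depth $\Delta$ and size $T$ distinguishes a $\rho$-wise independent distribution from the uniform one with advantage at most $\varepsilon$, provided $\rho\ge(\log(T/\varepsilon))^{C_0\Delta^2}$ for an absolute constant $C_0$.

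**Lemma A.5 (Parity locks are sealed).** Let $\ell=n^{\Omega(1)}$, and fix a constant-depth, polynomial-size family of policies. For all large $n$, every offset with a parity lock is sealed against it.

*Proof.* Let $U=\lceil9\log_2n\rceil$. Put a test at each $(u,v)$ for which $d=\max(u,v)$ lies in $[\ell,2\ell-U]$. Since $d\ge\ell$, the state $\sigma_{u,v}(w)$ determines $w$. A path from this state passes if, within $4U$ steps, it reaches some $\sigma_{u',v'}(w)$ with $\max(u',v')=d+U$. Paths from other states fail.

*Condition 1.* While $\max(u,v)$ rises from $\ell$ to $2\ell$, the sum $u+v$ rises by at most $3\ell$. This part of the trajectory contains $\lfloor\ell/U\rfloor$ consecutive stretches that each raise the maximum by $U$. One of them takes at most $3\ell/\lfloor\ell/U\rfloor\le4U$ steps.

*Condition 2.* Fix a test. For an arbitrary $z\in\{0,1\}^{2\ell}$, define
$$
\sigma_{u,v}[z]=\bar z_u\cdots\bar z_1\ \star^k\ \bar z_1\cdots\bar z_v .
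$$
Start the policy at this state. Say that it *succeeds* if, within $4U$ steps, it reaches some $\sigma_{u',v'}[z]$ with $\max(u',v')=d+U$. For $z=z(w)$, success is the same as passing the test.

Simulate each step with a uniform $B$-bit threshold $\xi\in[0,1)$, where $B=\lceil10\log_2n\rceil$. Choose the first action whose cumulative weight exceeds $\xi$ times the total, replacing all-zero weights by ones. Over $4U$ steps, the simulation error is $O(U2^{-B})\le n^{-9}$.

For uniform $z$, the simulated run is independent of $z_{d+1},\dots,z_{d+U}$. The first side to reach length $d+U$ must match all these bits. The success probability is therefore at most $2^{-U}\le n^{-9}$.

Now fix the thresholds. Success is an OR over at most $2^{4U+1}=\mathrm{poly}(n)$ sequences of prepend/append choices. For a given sequence, all intermediate states are read directly from $z$, so its steps can be verified in parallel. Each verification evaluates the policy, multiplies by a fixed $B$-bit number, and compares integers. By the first fact above, success is computed from $z$ in constant depth and polynomial size.

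Since $\lfloor\ell/10\rfloor=n^{\Omega(1)}$, Braverman's theorem shows that replacing uniform $z$ by $z(w)$ changes the success probability by at most $n^{-9}$. Averaging over thresholds, the pass probability is at most $3n^{-9}\le n^{-8}$. ∎

### A.5 Proofs of the lower bounds

**Proof of Theorem 4.2.** Decreasing $\gamma$ strengthens the claim. So assume $\gamma<1/2$, and also $\gamma\le1-\beta$ if $\beta<1$.

Let $\ell=\lceil n^{\gamma/10}\rceil$. Use a one-way lock for (a) and a parity lock for (b). In both cases $r=k+2\lambda=O(n^{\gamma/5})$. Put
$$
\theta=\max(0,\beta-1+\gamma/2),\qquad D=\sqrt{2\theta n\ln n},
$$
and lock exactly the offsets in
$$
\mathcal L=\{a:\ |2a-m|>D+r,\ \ \lambda\le a\le m-\lambda\}.
$$

*Baseline.* Drop all hard windows from (2). The resulting policy has polynomial size by Property 3(i). In case (b), it also has constant depth by Lemma A.4.

Fix one of the at most $r^2$ pairs of shifts in Property 3(ii). As $a$ ranges over $\mathcal L$, the corresponding hard windows are distinct, lie on one diagonal, and satisfy $|i-j|>D$. By Property 1, their total weight is at most $2n^{-\theta}$. Property 2 now bounds the baseline's error by
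$$
\frac{2r^2n^{-\theta}}{m+1}=O(n^{2\gamma/5-1-\theta})=O(n^{-\beta-\gamma/10}).
$$
This is at most $n^{-\beta}$ for large $n$. For the finitely many remaining $n$, leave every offset open.

*Ceiling.* Fix a family of policies in the relevant class. For large $n$, every offset in $\mathcal L$ is sealed. In case (a) this follows from Lemma A.3, because $n$ is polynomial in $\ell$. In case (b) it is Lemma A.5.

At most $D+r+1+2\lambda$ offsets are open, so Lemma A.2 gives
$$
\nu\le\frac{D+2r+1}{m+1}+\frac2n=(1+o(1))\sqrt{\frac{2\theta\ln n}{n}}+O(n^{\gamma/5-1}).
$$
If $\beta\ge1$, then $\theta=\beta-1+\gamma/2$. If $\beta<1$, then $\theta=0$. Both cases give (1). ∎

**Proof of Theorem 4.3.** Let $f$ be exponentially hard. Give offset $a$ the lock $f$ with key length
$$
\ell_a=\Big\lfloor\min\Big\{\frac{(2a-m)^2}{16m},\ \frac a2,\ \frac{m-a}2\Big\}\Big\rfloor,
$$
leaving it open if $\ell_a=0$. The lock has length $2\ell_a$, so it fits.

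*Baselines.* Suppose $\ell_a\ge1$ and write $t=|2a-m|$. Then $t\ge4\sqrt m\ge4k$ and $4\ell_a\le t^2/(4m)\le t/4$. Hence $r=k+4\ell_a\le t/2$. By Properties 1 and 3(ii), every hard window for $a$ has
$$
b(i,j)\le e^{-t^2/(8n)}\le e^{-2m\ell_a/n}\le e^{-\ell_a}.
$$

Given $\delta$, drop the hard windows of those offsets with $\ell_a>\ln(n^2/\delta)$. Each offset has at most $n^2$ windows, so Property 2 gives a $\delta$-baseline. By Property 3(i), its size is $\mathrm{poly}(n)/\delta$. The family is therefore MaxEnt-easy.

*Ceiling.* Let $\pi$ have size $S\ge n$, and put $L=\lceil C_2\ln S\rceil$ for a sufficiently large constant $C_2$. By exponential hardness and Lemma A.3, every offset with $\ell_a\ge L$ is sealed.

Any other offset satisfies $|2a-m|<4\sqrt{mL}$ or $\min(a,m-a)<2L$. The number of such offsets is at most
$$
\min\{m+1,\ 4\sqrt{mL}+1+4L\}\le9\sqrt{mL}.
$$
Lemma A.2 gives $\nu\le9\sqrt{L/m}+2/n=O(\sqrt{\ln S/n})$. ∎

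### A.6 Necessity of one-way functions

We use the nonuniform form of the theorem of Impagliazzo & Luby (1989). Suppose one-way functions do not exist, let $\Phi_n$ be computable in polynomial size, and fix $K>0$. Then there are polynomial-size randomized circuits $A_n$ such that, for infinitely many $n$ and uniform input $Y$,
$$
\mathrm{TV}\Big(\big(Y,\Phi_n(Y)\big),\ \big(A_n(\Phi_n(Y)),\Phi_n(Y)\big)\Big)\le n^{-K}.
$$

**Proof of Proposition 4.4.** Simulate the baseline from a uniform seed, with error at most $2^{-n}$, to obtain $x$. Rebuild $x$ by writing its first copy of $s^*$ from left to right, then prepending the left part, then appending the right part. If $x$ has no motif, write it from left to right. The resulting trajectory distribution $Q$ has credit $1-O(n^{-\beta})$ and terminal error $O(n^{-\beta})$.

Let $Y$ consist of the seed and a uniform time $0\le t<2^{\lceil\log_2n\rceil}$. Let $\Phi_n(Y)$ be the state of the rebuilt trajectory at time $\min(t,n)$.

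At a nonterminal state $s$, run $A_n(s)$. If it returns a preimage, take the next action of the corresponding trajectory. Otherwise take any fixed action. Each time $t<n$ has probability at least $1/(2n)$. For infinitely many $n$, the right side of (3) for this transition rule is therefore at most $2n^{1-K}$.

As in §A.2, estimate its action probabilities by repeated sampling and fix the random bits. This gives a polynomial-size policy whose action distribution is within $n^{-K}$ of that rule at every state. Taking $K=\beta+1$ and applying Property 4 yields $\nu\ge1-O(n^{-\beta})$. ∎
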